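# Contract Representation and Existence of Equilibrium Rewards in Automated Market Makers with a Halting Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the leader–follower game of Aqsha, Bergault and Sánchez-Betancourt (2025), in which a constant product venue rewards a liquidity provider (LP). Both players have exponential utility, and the LP's speed is bounded. We extend their contract representation to every reward that leaves the LP a finite value, with no moment condition, and we identify exactly which sensitivities occur. We then show that, as originally posed, the game has no admissible contract and no equilibrium. If trading halts when the reserves or the external price reach zero, an equilibrium exists for all parameter values, although the total surplus has no third moment. All equilibria are then described by one backward stochastic differential equation. For halting rules that bound the time integral of the prices, we give a necessary and sufficient condition for existence.

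## 1. Introduction

An automated market maker holds reserves of two assets and quotes prices by a fixed rule. The liquidity providers (LPs) who own the reserves lose to arbitrageurs when prices move (Milionis et al., 2022; Cartea et al., 2024), so they must be paid to stay. The usual instrument is the trading fee; see Campbell et al. (2025).

Aqsha, Bergault and Sánchez-Betancourt (2025), hereafter ABS, treat the payment as a contract between the venue and a representative LP, following the make-take fee model of El Euch et al. (2021). Their main theorem represents each contract satisfying two exponential moment conditions through its sensitivities to the sources of risk. For the venue, they state a verification result that presupposes a classical solution of a Hamilton–Jacobi–Bellman (HJB) equation, and they compute approximations. Whether an equilibrium exists is left open.

Representations of this type go back to Holmström and Milgrom (1987), Sannikov (2008) and Cvitanić et al. (2018). Hernández-Santibáñez (2022) allows jumps, under $L^p$ bounds with $p>1$ on the continuation utility, and obtains an optimal contract for a risk-neutral principal under further assumptions. Kršek and Possamaï (2023) obtain existence with measure-valued controls. Closest to our treatment of the venue, Huang and Touzi (2026) reduce the problem with two exponential utilities to one quadratic backward stochastic differential equation (BSDE), in a Brownian model with bounded payoff and cost. Quadratic BSDEs with jumps and unbounded data are studied under exponential moments by El Karoui et al. (2016). In the ABS model, the running cost and the intensities are unbounded, and the surplus has heavy tails.

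We prove three results, for a risk-averse venue and an LP with bounded speed.

1. The representation holds if and only if the LP's value is finite. The sensitivities that occur are exactly those for which one stochastic exponential is a true martingale (Theorem 1).
2. Without halting, no contract gives both players a finite utility (Theorem 2). The admissible set of ABS is therefore empty, and their representation theorem is vacuous as stated. Ours is not.
3. With halting, an equilibrium exists under a single exponential moment on the *lower* tail of the surplus, and we describe all equilibria (Theorem 3). The condition always holds if the pool stops at depletion (Corollary 1). When the time integral of the prices is bounded, we find the exact criterion (Corollary 2).

The existence results concern a halted pool, and Theorem 2 shows that some change to the model is unavoidable.

We use the martingale approach to control of Davis and Varaiya (1973) and El Karoui (1981). The increasing part of the value process is removed by a quantitative form of an argument in the appendix of ABS. The main difficulty is that the venue's candidate optimum produces only a local martingale, and the LP can exploit the contract if that local martingale is strict. We exclude this by an entropy estimate, a device familiar from quadratic BSDEs (Delbaen et al., 2011). The estimate closes because optimal incentives deviate from the risk-sharing rule of Borch (1962) by at most a multiple of the square root of one plus the LP's exposure, whatever the price level.

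Section 2 recalls the model. Sections 3 and 4 treat the LP and the venue, and Section 5 concludes. The proofs are in the appendices.

## 2. The model

### 2.1 Probabilistic framework

Fix $T>0$. Under a reference measure $\bar{\mathbb P}$, the process $\chi=(W,B,\hat N^+,\hat N^-)$ consists of two Brownian motions and two Poisson processes of rate $a_0>0$, all independent. We use its augmented filtration. Executed sells and buys of size $\xi>0$ are counted by $N^+=\hat N^+$ and $N^-=\int \mathbf 1_{\{Y_->\xi\}}d\hat N^-$, and $N=N^++N^-$. The external price and the reserve of the risky asset are
$$S=S_0+\sigma W,\qquad Y=Y_0+\eta B+\xi(N^+-N^-),$$
with $\sigma,\eta,S_0>0$ and $Y_0>\xi$. The pool price $Z$ starts at $Z_0>0$, is constant between trades, and is multiplied by $Y_-^2/(Y_-\pm\xi)^2$ at a jump of $N^\pm$. Almost surely $0<Z<\infty$. The other reserve is $X=ZY$.

### 2.2 The weak formulation

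For $a_1,a_2,a_3\ge0$, let $\lambda_t^\pm=\max\{a_0,\ a_1+a_2Y_{t-}\pm a_3(Z_{t-}-S_t)\}$ and
$$L_t=\exp\sum_{i=\pm}\Big(\int_0^t\log\frac{\lambda^i_s}{a_0}\,d\hat N^i_s-\int_0^t(\lambda^i_s-a_0)\,ds\Big).$$
Lemma 1 shows that $L$ is a martingale. Under $\mathbb P^0=L_T\bar{\mathbb P}$, the processes $W,B$ are Brownian motions and $\hat N^\pm$ have intensities $\lambda^\pm$. Expectations and martingales refer to $\mathbb P^0$ unless stated otherwise.

A *halting rule* is a stopping time $\tau\le T$. The model of ABS is the case $\tau=T$. Another choice is the *depletion time*
$$\tau_0=\inf\{t:Y_t\le0\text{ or }S_t\le0\}\wedge T .$$
Given $\tau$, all processes and integrals are stopped at $\tau$. The letter $\rho$ denotes a stopping time $\rho\le\tau$, and $\mathbb E_\rho$ is conditional expectation given $\mathcal F_\rho$. "A.e." refers to $dt\otimes d\mathbb P^0$ on $[0,\tau]$.

For $\phi=(\phi^W,\phi^B,\phi^+,\phi^-)$ put
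$$k_t(\phi)=\tfrac12(\phi^W)^2+\tfrac12(\phi^B)^2+\sum_{i=\pm}\lambda_t^i(e^{\phi^i}-1),\qquad \mathcal E(\phi)=\exp\Big(\int\phi\cdot d\chi-\int k(\phi)\,dt\Big).$$
Let $\mathbb L$ be the convex set of predictable $\phi$ with $\int_0^\tau\big((\phi^W)^2+(\phi^B)^2+\sum_i\lambda^ie^{\phi^i}\big)dt<\infty$ a.s. By martingale representation, which survives an equivalent change of measure, the processes $\mathcal E(\phi)$ with $\phi\in\mathbb L$ are exactly the strictly positive local martingales starting at 1. With $\mathbf e=(0,1,0,0)$ and scalar $\psi$,
$$\mathcal E(\psi\mathbf e)\,\mathcal E(\phi)=\mathcal E(\phi+\psi\mathbf e)\exp\Big(\int\psi\,\phi^B dt\Big).\tag{2.1}$$

The LP chooses a speed in the set $\mathcal A$ of predictable processes with $|\nu|\le\nu_\infty$, where $0<\nu_\infty<\infty$. The resulting law is $\mathbb P^\nu=K^\nu_\tau\,\mathbb P^0$, with $K^\nu=\mathcal E(\nu\mathbf e/\eta)$. For every real $r$ there is a constant $C_r$ such that
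$$\mathbb E_\rho[(K^\nu_\tau/K^\nu_\rho)^r]\le C_r\quad\text{for all }\nu,\rho.\tag{2.2}$$

### 2.3 The problem of the follower

Let $\pi_0=X_0+Y_0S_0$, $\Pi=X+YS-\pi_0$ and $b_t=S_t+Z_{t-}$. Itô's formula gives $\Pi=\int q\cdot d\chi$, where
$$q=\big(\sigma Y_-,\ \eta b,\ \Delta^+,\ \Delta^-\mathbf 1_{\{Y_->\xi\}}\big),\qquad \Delta^\pm=\pm\xi\Big(S-\frac{Z_-Y_-}{Y_-\pm\xi}\Big).$$
The LP's trading gain is $Q^\nu=\Pi-\int c(\nu)\,dt$, where $c_t(\nu)=\mathfrak a\nu^2+b_t\nu$ and $\mathfrak a>0$. A *contract* is any real $\mathcal F_\tau$-measurable variable $\mathfrak R$. For $\gamma>0$, its value to the LP is
$$V_0(\mathfrak R)=\sup_{\nu\in\mathcal A}\mathbb E^\nu\big[-e^{-\gamma(\mathfrak R+Q^\nu_\tau)}\big]\in[-\infty,0].$$

### 2.4 The problem of the leader

Fix a fee $\mathfrak r>0$, a risk aversion $\zeta>0$ and a reservation utility $R=-e^{-\gamma\hat P_0}$. By Theorem 1 below, each contract with $V_0(\mathfrak R)\ge R$ has a unique best response $\nu^*$. Over these contracts the venue maximizes
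$$J(\mathfrak R)=\mathbb E^{\nu^*}\big[-e^{-\zeta(\mathfrak rN_\tau-\mathfrak R)}\big].$$
An *equilibrium contract* is a maximizer with $J>-\infty$.

ABS take $\tau=T$ and use the smaller set $\mathcal A^R$ of contracts that also satisfy
$$\sup_\nu\mathbb E^\nu[e^{-\gamma'\mathfrak R}]<\infty,\qquad\sup_\nu\mathbb E^\nu[e^{\zeta'\mathfrak R}]<\infty\tag{2.3}$$
for some $\gamma'>\gamma$ and $\zeta'>\zeta$. We impose neither condition.

## 3. Solving the problem of the LP

Let $h(\nu,x)=\nu x/\eta-\mathfrak a\nu^2$. Its maximum over $|\nu|\le\nu_\infty$ is denoted by $H(x)\ge0$ and is attained only at
$$\bar\nu(x)=\Big(\frac{x}{2\mathfrak a\eta}\vee-\nu_\infty\Big)\wedge\nu_\infty .$$
For $P_0\in\mathbb R$ and $A$ with $-\gamma(A+q)\in\mathbb L$, define, as in ABS,
$$P^{P_0,A}=P_0+\int A\cdot d\chi+\int\Big\{\frac1\gamma k\big(-\gamma(A+q)\big)-H(A^B)\Big\}dt .$$
Let $\Lambda^*$ be the set of such $A$ for which $\mathcal E(-\gamma(A+q))$ is a martingale.

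**Theorem 1.** *Let $\tau$ be any halting rule, possibly $\tau=T$.*

*(a) A contract satisfies $V_0(\mathfrak R)>-\infty$ if and only if $\mathfrak R=P_\tau^{P_0,A}$ for some $(P_0,A)\in\mathbb R\times\Lambda^*$. This pair is unique, up to a.e. equality of $A$.*

*(b) In that case $V_0(\mathfrak R)=-e^{-\gamma P_0}$, and $\nu^*=\bar\nu(A^B)$ is the a.e. unique best response.*

*(c) If $-\gamma(A+q)\in\mathbb L$ but $A\notin\Lambda^*$, then $V_0(P^{P_0,A}_\tau)>-e^{-\gamma P_0}$.*

**Remark 1.** Part (a) leaves no larger class of contracts to represent, and part (c) shows that $\Lambda^*$ cannot be enlarged. The map $A\mapsto\mathcal E(-\gamma(A+q))_\tau\,\mathbb P^0$ is a bijection from $\Lambda^*$ onto the probability measures on $\mathcal F_\tau$ that are equivalent to $\mathbb P^0$. In particular $\Lambda^*$ is never empty.

## 4. Solving the problem of the venue

Define the total surplus, the aggregate risk aversion and the LP's risk share by
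$$G=\mathfrak rN_\tau+\Pi_\tau,\qquad \kappa=\frac{\gamma\zeta}{\gamma+\zeta},\qquad\theta=\frac{\zeta}{\gamma+\zeta}.$$
Since $\kappa/\gamma+\kappa/\zeta=1$, Hölder's inequality gives, for every $\mathfrak R$ and $\nu$,
$$\mathbb E^\nu\big[e^{-\kappa(\mathfrak rN_\tau+Q^\nu_\tau)}\big]\le\mathbb E^\nu\big[e^{-\gamma(\mathfrak R+Q^\nu_\tau)}\big]^{\kappa/\gamma}\,\mathbb E^\nu\big[e^{-\zeta(\mathfrak rN_\tau-\mathfrak R)}\big]^{\kappa/\zeta}.\tag{4.1}$$

### 4.1 The pool without halting

**Theorem 2.** *Let $\tau=T$. For all parameter values, all $\nu\in\mathcal A$ and all $\vartheta>0$,*
$$\mathbb E^\nu\big[e^{-\vartheta(\mathfrak rN_T+Q_T^\nu)}\big]=\infty .$$
*Consequently no contract gives both players a finite utility, there is no equilibrium, and $\mathcal A^R=\emptyset$.*

The cause is a buy order that nearly empties the pool and makes $Z$ very large, followed by Brownian withdrawals that make $Y$ negative. The event is rare, but exponential utility detects it.

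### 4.2 The pool with halting

We assume one of two conditions.

**Condition A.** $\mathbb E[e^{-\kappa'G}]<\infty$ for some $\kappa'>\kappa$.

**Condition B.** $\int_0^\tau|b_t|\,dt$ is bounded, and $\mathbb E^\nu[e^{-\kappa G}]<\infty$ for some $\nu\in\mathcal A$.

For real $x,z,b$, let
$$g(x;z,b)=\bar\nu(x)\Big(\frac z\eta-b\Big)-\mathfrak a\bar\nu(x)^2-\frac{\gamma+\zeta}2(x+\eta b-\theta z)^2,\qquad g^*(z,b)=\max_xg(x;z,b).$$
Consider the BSDE
$$w_t=G+\int_t^\tau\Big\{g^*(z^B_s,b_s)-\frac1\kappa k_s(-\kappa z_s)\Big\}ds-\int_t^\tau z_s\cdot d\chi_s,\qquad-\kappa z\in\mathbb L.\tag{4.2}$$
Under Condition A, call a solution *regular* if $\sup_\rho\mathbb E[e^{-\kappa''w_\rho}]<\infty$ for some $\kappa''>\kappa$. Under Condition B, call it regular if $K^\nu e^{-\kappa w}$ is of class (D) for some $\nu\in\mathcal A$.

**Theorem 3.** *Assume Condition A or Condition B.*

*(a) Equation (4.2) has a largest regular solution $(w,z)$. Under Condition B it is the only regular solution.*

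*(b) An equilibrium contract exists, and the venue's value is $-e^{-\zeta(w_0-\hat P_0)}$.*

*(c) The equilibrium contracts are exactly the variables $P_\tau^{\hat P_0,A}$, where $A$ is predictable and a.e.*
$$A^j=\theta z^j-q^j\quad(j=W,+,-),\qquad A^B\in\operatorname*{arg\,max}_xg(x;z^B,b).\tag{4.3}$$
*Every such $A$ belongs to $\Lambda^*$.*

*(d) If $|b|\le2\mathfrak a\nu_\infty$ a.e., the equilibrium contract is unique.*

**Corollary 1.** *For all parameter values and every halting rule $\tau\le\tau_0$, Condition A holds, so an equilibrium contract exists. For $\tau=\tau_0$ one has $\mathbb E[(G^+)^3]=\infty$.*

**Corollary 2.** *If $\int_0^\tau|b_t|dt$ is bounded, an equilibrium contract exists if and only if $\mathbb E^\nu[e^{-\kappa G}]<\infty$ for some $\nu\in\mathcal A$.*

### 4.3 Form of the contract

Put $\bar x=2\mathfrak a\eta\nu_\infty$ and
$$\hat x=\theta z-\eta b,\qquad\alpha=\frac{z-\eta b+2\mathfrak a\eta^2(\gamma+\zeta)\hat x}{1+2\mathfrak a\eta^2(\gamma+\zeta)},\qquad\bar\alpha=(\alpha\vee-\bar x)\wedge\bar x .$$

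**Proposition 1.** *Every maximizer of $g(\cdot\,;z,b)$ equals $\hat x$ or $\bar\alpha$. If $|b|\le2\mathfrak a\nu_\infty$, the maximizer is unique: it is $\hat x$ when $|\hat x|>\bar x$, and $\bar\alpha$ otherwise.*

**Remark 2.** If $w=\mathfrak rN+\Pi+v(t,Z,Y,S)$ with $v$ smooth, Itô's formula turns (4.3) into the expressions of ABS for $A^W$ and $A^\pm$, and $\alpha$ into their $\alpha_\zeta$. Their expression for $A^B$ omits the endpoints $\pm\bar x$, one of which is optimal when $|\hat x|<\bar x<|\alpha|$. Theorem 3 requires no smoothness.

## 5. Conclusion

The LP's problem is solved for every contract of finite value. The venue's problem has no solution if the pool is never halted, and it has one for all parameter values if the pool stops at depletion. We have not treated a risk-neutral venue, proved that $w$ is a smooth function of the state, or shown that the equilibrium is unique without a price bound.

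## Appendix A. Lemmas

Below, $C$ denotes a positive constant that may change from line to line.

**Lemma 1.** *$L$ is a $\bar{\mathbb P}$-martingale on $[0,T]$.*

*Proof.* Let $T_n$ be the $n$th jump time of $\hat N=\hat N^++\hat N^-$. Given $(W,B)$, the intensities are bounded between consecutive jumps, so $L_{T\wedge T_n}$ has mean one. Under $\mathbb P_n=L_{T\wedge T_n}\bar{\mathbb P}$, the processes $W,B$ are Brownian motions and $\hat N^\pm$ have intensities $\lambda^\pm$ up to $T_n$. We have
$$\bar{\mathbb E}[L_T]\ge\mathbb P_n(T_n>T)\ge1-\frac1n\,\mathbb E^{\mathbb P_n}\int_0^{T\wedge T_n}(\lambda^++\lambda^-)\,dt .$$
It suffices to bound the last expectation uniformly in $n$.

Let $\psi(y)=\sqrt{1+(y-\xi-2)^2}$. Then $|\psi'|,|\psi''|\le1$ and $1+|y|\le C\psi(y)$. Also $\psi(y+\xi)-\psi(y)\le-\xi/2$ for $|y|\le1$. If $a_3=0$, both $\lambda^\pm$ and the drift of $\psi(Y)$ are at most $C\psi(Y)$, and Gronwall's lemma gives the bound.

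If $a_3>0$, put $\Phi=ZY^2+2(\eta^2+1)(a_3\xi)^{-1}\psi(Y)$. The term $ZY^2$ does not jump and has drift $\eta^2Z$. Since $Z>0$,
$$\lambda^-+|\lambda^+-a_3Z|\le C(1+|Y|+|S|).$$
When $|Y|\ge1$ we have $Z\le\Phi$. When $|Y|<1$, sells contribute at most $-(\eta^2+1)Z+C(1+|S|)$ to the drift of $\Phi$. In both cases the drift is at most $-Z+C(\Phi+|S|)$. Localization and Gronwall's lemma bound $\mathbb E^{\mathbb P_n}\int_0^{T\wedge T_n}(Z+\Phi)\,dt$ uniformly in $n$, which suffices. ∎

**Lemma 2.** *Let $\phi\in\mathbb L$, and let $\psi$ be predictable with $\int_0^\tau\psi^2dt$ bounded. Then $\mathcal E(\phi)$ is a martingale if and only if $\mathcal E(\phi+\psi\mathbf e)$ is.*

*Proof.* Suppose $\mathcal E(\phi)$ is a martingale. Under $\mathcal E(\phi)_\tau\mathbb P^0$, the process $\tilde B=B-\int\phi^Bdt$ is a (stopped) Brownian motion. By (2.1),
$$\mathcal E(\phi+\psi\mathbf e)=\mathcal E(\phi)\exp\Big(\int\psi\,d\tilde B-\frac12\int\psi^2dt\Big).\tag{A.1}$$
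Novikov's criterion shows that the terminal value has mean one. The converse follows by symmetry. ∎

The next lemma serves for both players. Let $F$ be $\mathcal F_\tau$-measurable with values in $(0,\infty)$. Let $\mathcal D$ be a family of adapted càdlàg processes with $D_0=1$, $D>0$ and $D_->0$, satisfying the following.

- **(D1)** If $D,D^1,D^2,\ldots\in\mathcal D$ and $(\Omega_n)$ is an $\mathcal F_\rho$-measurable partition, then $D_{\cdot\wedge\rho}\sum_n\mathbf 1_{\Omega_n}D^n_{\cdot\vee\rho}/D^n_\rho\in\mathcal D$.
- **(D2)** The set $\mathcal D_f=\{D\in\mathcal D:\mathbb E[FD_\tau]<\infty\}$ is not empty.
- **(D3)** There are constants $\beta,C>0$ and a variable $0<\Theta<\infty$ such that $\mathbb E_\rho[(\Theta D_\tau/D_\rho)^{-\beta}]\le C$ for all $D$ and $\rho$.

**Lemma 3.** *(a) There is an adapted càdlàg process $m$ with $\inf_tm_t>0$ and*
$$m_\rho=\operatorname*{ess\,inf}_{D\in\mathcal D}\mathbb E_\rho[FD_\tau/D_\rho]\quad\text{for all }\rho .$$
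*For $D\in\mathcal D_f$, the process $mD$ is of class (D) and equals $m_0\mathcal E(\phi)e^{\Xi}$, with $\phi\in\mathbb L$ and $\Xi$ predictable of finite variation.*

*(b) Let $I$ be a predictable càdlàg process of finite variation with $I_0=0$. Suppose that:*

- *for each $D\in\mathcal D_f$, $mD=m_0M^De^{I+\Gamma^D}$, where $M^D$ is a positive local martingale starting at 1 and $\Gamma^D\ge0$;*
- *$mD^*=m_0M^*e^{I}$ for a positive local martingale $M^*$ and a process $D^*$ that agrees with an element of $\mathcal D$ on each $[0,\rho_n]$, where $\rho_n\uparrow\tau$ and $\mathbb P^0(\rho_n=\tau)\to1$.*

*Then $I=0$, and each $M^D$ is a martingale.*

*Proof.* (a) Put $p=\beta/(1+\beta)$. For any variable $F'\ge0$, Hölder's inequality and (D3) give
$$\mathbb E_\rho[(F'/\Theta)^p]\le C\,\mathbb E_\rho[F'D_\tau/D_\rho]^p.\tag{A.2}$$
Write $m(\rho)$ for the essential infimum. It is finite by (D2). By (A.2), $C\,m(\rho)^p\ge\mathbb E_\rho[(F/\Theta)^p\wedge1]$. The right side is a strictly positive martingale, so its paths are bounded away from zero.

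An essential infimum is the infimum of a countable subfamily. By (D1), $m(\rho')$ is therefore attained within a factor $1+\epsilon$ by a single element of $\mathcal D$. Pasting this element to $D$ at $\rho'$ and letting $\epsilon\downarrow0$ gives
$$m(\rho)D_\rho\le\mathbb E_\rho[m(\rho')D_{\rho'}]\qquad(D\in\mathcal D,\ \rho\le\rho').\tag{A.3}$$

Fix $D\in\mathcal D_f$. Then $m(t\wedge\tau)D_t$ is a submartingale dominated by $\mathbb E_t[FD_\tau]$. Its right limits along dyadic times define a càdlàg process $mD$. If $\rho_n\downarrow\rho$ are the dyadic approximations of $\rho$ from above, capped at $\tau$, then $m(\rho_n)\to m_\rho$. Uniform integrability and (A.3) give $m(\rho)\le m_\rho$.

Conversely, $m(\rho_n)D'_{\rho_n}\le\mathbb E_{\rho_n}[FD'_\tau]$ for every $D'\in\mathcal D$. Backward martingale convergence on the sets $\{\mathbb E_\rho[FD'_\tau]\le j\}$ gives $m_\rho D'_\rho\le\mathbb E_\rho[FD'_\tau]$. Hence $m_\rho=m(\rho)$.

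Thus $mD$ is a submartingale of class (D), and it is strictly positive together with its left limits. A special semimartingale with this positivity is the product of a positive local martingale and a positive predictable process of finite variation (Jacod and Shiryaev, 2003, Theorem II.8.21). This proves (a).

(b) The process $M^*e^I$ is a special semimartingale with predictable part $\int M^*_-\,de^I$. By (A.3) it is a local submartingale, so $I$ is nondecreasing. For $D\in\mathcal D_f$ it follows that $M^D\le mD/m_0$. Hence $M^D$ is of class (D), and so is a martingale. Therefore $\mathbb E[FD_\tau e^{-I_\tau}]\ge m_0$. Now (A.2), with $\rho=0$ and $F'=F(1-e^{-I_\tau})$, gives
$$\mathbb E[(F'/\Theta)^p]\le C\big(\mathbb E[FD_\tau]-m_0\big)^p .$$
The infimum of the right side over $\mathcal D_f$ is zero, so $I_\tau=0$. ∎

**Lemma 4.** *Let $x$ maximize $g(\cdot\,;z,b)$, and put $\delta=x-\hat x$ and $u=x+\eta b$. With $C$ independent of $(z,b)$,*
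$$\big|g^*(z,b)-\nu_\infty|z|/\eta\big|+\delta^2\le C(1+|b|),\tag{A.4}$$
$$\delta^2\le C(1+|u|),\qquad g^*(z,b)\ge-C(1+|u|).\tag{A.5}$$

*Proof of Proposition 1 and Lemma 4.* The function $g$ is continuous in $x$ and tends to $-\infty$ as $|x|\to\infty$. On each half-line outside $[-\bar x,\bar x]$ it is a constant minus $\frac{\gamma+\zeta}2(x-\hat x)^2$, so a maximizer there equals $\hat x$. On $[-\bar x,\bar x]$ it is a strictly concave quadratic with vertex $\alpha$, so a maximizer there equals $\bar\alpha$. In particular, $\bar\alpha$ is the only maximizer when $|\hat x|\le\bar x$.

Suppose $\eta|b|\le\bar x$ and $\hat x>\bar x$. Then $z>0$, so $z-\eta b>\hat x$ and $\alpha>\bar x$. Hence $g(\bar\alpha)=g(\bar x)<g(\hat x)$. The case $\hat x<-\bar x$ is symmetric. This proves Proposition 1.

For Lemma 4, note first that
$$g^*\le\nu_\infty|z|/\eta+\nu_\infty|b|-\tfrac{\gamma+\zeta}2\delta^2 .$$
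If $\theta|z|\ge\eta|b|+\bar x$, then $\bar\nu(\hat x)=\nu_\infty\operatorname{sgn}z$. Otherwise $|z|\le C(1+|b|)$. In either case
$$g^*\ge g(\hat x)\ge\nu_\infty|z|/\eta-C(1+|b|),$$
and (A.4) follows.

If $\delta\ne0$, then $|x|\le\bar x$, so $\eta|b|\le|u|+\bar x$. This and (A.4) give the first part of (A.5). The second part follows from
$$g^*=H(x)+\bar\nu(x)(z-u)/\eta-\tfrac{\gamma+\zeta}2\delta^2,$$
since $H\ge0$ and $\theta z=u-\delta$. ∎

## Appendix B. Proofs of the theorems

Throughout, $U=A+q$.

### B.1 Proof of Theorem 1

Put $F=e^{-\gamma(\mathfrak R+\Pi_\tau)}$ and $D^\nu=K^\nu\exp(\gamma\int c(\nu)dt)$, so that $V_0(\mathfrak R)=-\inf_\nu\mathbb E[FD^\nu_\tau]$. Let $-\gamma U\in\mathbb L$ and $P=P^{P_0,A}$. By definition,
$$e^{-\gamma(P+\Pi)}=e^{-\gamma P_0}\mathcal E(-\gamma U)\exp\Big(\gamma\int H(A^B)dt\Big).$$
Using (2.1) and $\nu U^B/\eta-c(\nu)=h(\nu,A^B)$, we obtain
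$$e^{-\gamma(P+\Pi)}D^\nu=e^{-\gamma P_0}\,\mathcal E\Big(-\gamma U+\frac\nu\eta\mathbf e\Big)\exp\Big(\gamma\int\{H(A^B)-h(\nu,A^B)\}dt\Big).\tag{B.1}$$

*Sufficiency, uniqueness and (b).* Let $A\in\Lambda^*$ and $\mathfrak R=P_\tau$. By Lemma 2, the stochastic exponential in (B.1) is a martingale for every $\nu$. Hence
$$\mathbb E_\rho[FD^\nu_\tau/D^\nu_\rho]\ge e^{-\gamma(P_\rho+\Pi_\rho)},$$
with equality exactly when $\nu=\bar\nu(A^B)$ a.e. after $\rho$. This proves (b). It also shows that $\mathfrak R$ determines the process $P$. In turn, $P$ determines $A^W,A^B$ through its covariations with $W,B$, and $A^\pm$ through its jumps, because $\lambda^\pm>0$.

*Part (c).* Take $\nu=\bar\nu(A^B)$. By Lemma 2 the stochastic exponential in (B.1) is not a martingale, so its terminal mean is less than one.

*Necessity.* Suppose $V_0(\mathfrak R)>-\infty$. The family $(D^\nu)$ satisfies (D1) and (D2). By (2.2) it satisfies (D3) with $\beta=1$ and $\Theta=\exp(\gamma\nu_\infty\int_0^\tau|b|dt)$. Lemma 3(a) and (2.1) give $m=m_0\mathcal E(\phi)e^\Xi$, with $\phi\in\mathbb L$ and $\Xi$ predictable of finite variation.

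Set $A=-\phi/\gamma-q$, $P_0=-\gamma^{-1}\log m_0$ and $I=\Xi-\gamma\int H(A^B)dt$. Then $m=e^{-\gamma(P+\Pi)}e^I$. By (B.1), Lemma 3(b) applies with $D^*=D^{\bar\nu(A^B)}$. Thus $I=0$, and $m_\tau=F$ gives $\mathfrak R=P_\tau$. Moreover $\mathcal E(-\gamma U+\nu\mathbf e/\eta)$ is a martingale for some $\nu$, so $A\in\Lambda^*$ by Lemma 2. ∎

### B.2 Proof of Theorem 2

Let $\bar G=G+\nu_\infty\int_0^T|b|dt$, so that $\mathfrak rN_T+Q^\nu_T\le\bar G$. By Cauchy–Schwarz and (2.2),
$$\mathbb E[e^{-\vartheta\bar G/2}]^2\le C\,\mathbb E^\nu[e^{-\vartheta\bar G}].$$
It therefore suffices to show that $\bar{\mathbb E}[L_Te^{-\vartheta\bar G}]=\infty$ for every $\vartheta>0$.

Work under $\bar{\mathbb P}$ on the event $\{\hat N^+_T=0,\ \hat N_T^-=1\}$. Let $t_1$ be the jump time and $\varepsilon=Y_{t_1-}-\xi$. The pair $(t_1,\varepsilon)$ has a density bounded below on $[T/3,T]\times(0,1)$. Given this pair, $B$ is a Brownian bridge before $t_1$ and a Brownian motion afterwards, and $W$ is an independent Brownian motion. For $\varepsilon\in(0,1)$ we have $Y_{t_1}=\varepsilon$, and on $[t_1,T]$ the pool price is
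$$Z_1=Z_0(\xi+\varepsilon)^2/\varepsilon^2\ge Z_0 .$$
If also $\sup(|Y|+|S|)\le y'$, then $\lambda^++\lambda^-\le C+a_3Z_-$. Hence, with $C$ depending on $y'$,
$$L_T\ge C^{-1}e^{-a_3Z_1(T-t_1)}.\tag{B.2}$$

Put $y=\nu_\infty T+(a_3T+1)/\vartheta$. For $y'$ large, the event $\{Y_T\le-y,\ \sup(|Y|+|S|)\le y'\}$ has conditional probability bounded below, uniformly in $(t_1,\varepsilon)\in[T/3,2T/3]\times(0,1)$. On this event $X_T\le-yZ_1$, so $\bar G\le C-(y-\nu_\infty T)Z_1$. With (B.2) this gives $L_Te^{-\vartheta\bar G}\ge C^{-1}e^{Z_1}$. Therefore
$$\bar{\mathbb E}[L_Te^{-\vartheta\bar G}]\ge C^{-1}\int_0^1e^{Z_0\xi^2/\varepsilon^2}d\varepsilon=\infty .$$

By (4.1), the two utilities cannot both be finite. For $\mathfrak R\in\mathcal A^R$, the first factor on the right of (4.1) would be finite for some $\nu$, and the second would be finite by (2.3). Hence $\mathcal A^R=\emptyset$. ∎

### B.3 Proof of Theorem 3

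**Step 1: reduction.** Now put $F=e^{-\zeta G}$ and, with $\nu=\bar\nu(A^B)$,
$$D^A=K^{\nu}\exp\big(\zeta(P^{0,A}+\Pi)\big).$$
By Theorem 1, the venue chooses $P_0\ge\hat P_0$ and $A\in\Lambda^*$, and receives $-e^{\zeta P_0}\mathbb E[FD^A_\tau]$. So it takes $P_0=\hat P_0$ and minimizes $\mathbb E[FD_\tau^A]$.

The family $\mathcal D=\{D^A:A\in\Lambda^*\}$ satisfies (D1), because pasting preserves the mean of $\mathcal E(-\gamma U)_\tau$. Writing $M=\mathcal E(-\gamma U+\nu\mathbf e/\eta)$, identity (B.1) gives
$$D^A=(K^\nu)^{1+\zeta/\gamma}M^{-\zeta/\gamma}\exp\Big(\zeta\int c(\nu)dt\Big).$$
With $\beta=\gamma/(2\zeta)$ and $\Theta=\exp(\zeta\nu_\infty\int_0^\tau|b|dt)$,
$$(\Theta D^A_\tau/D^A_\rho)^{-\beta}\le(M_\tau/M_\rho)^{1/2}(K^\nu_\tau/K^\nu_\rho)^{-(1+\gamma/\zeta)/2}.$$
Cauchy–Schwarz and (2.2) give (D3).

**Step 2: a feasible contract and a lower bound.** Consider the contract $\theta G-\Pi_\tau$, for which the LP minimizes $\mathbb E^\nu[\exp(-\kappa G+\gamma\int_0^\tau c(\nu)dt)]$. This value is finite: take $\nu=0$ under Condition A, and the given $\nu$ under Condition B. Let $(P_0,A^0)$ represent this contract, let $\nu^0$ be the best response, and put $\ell=P^{P_0,A^0}+\Pi$. Then $\ell_\tau=\theta G$, and $e^{-\gamma\ell}$ is the value process in B.1. Define
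$$\Psi_\rho=\mathbb E_\rho[e^{-\kappa'G}]^{\kappa/\kappa'}\ \text{ under Condition A},\qquad\Psi_\rho=\mathbb E^{\nu^0}_\rho[e^{-\kappa G}]\ \text{ under Condition B}.$$
In both cases $\Psi_0<\infty$, and
$$e^{-\gamma\ell_\rho}+\mathbb E_\rho^{\nu^0}[e^{-\kappa G}]\le C\Psi_\rho .$$
Under Condition A this follows by testing with $\nu=0$ and using Hölder's inequality with (2.2). Under Condition B it follows from the boundedness of $\int_0^\tau|c(\nu^0)|dt$. Therefore
$$\mathbb E_\rho[FD^{A^0}_\tau/D^{A^0}_\rho]=e^{-\zeta\ell_\rho}\,\mathbb E^{\nu^0}_\rho[e^{-\kappa G}]\le C\Psi_\rho^{\zeta/\kappa}.$$
This proves (D2). Let $m$ be given by Lemma 3, and set $w=-\zeta^{-1}\log m$. Then $w_\tau=G$ and $e^{-\kappa w}\le C\Psi$, so $w$ has the integrability required of a regular solution.

**Step 3: $w$ solves (4.2).** By Lemma 3(a), $mD^{A^0}=m_0\mathcal E(\phi^0)e^{\Xi}$. Define $z$ by $\phi^0=-\zeta(z-U^0)+\nu^0\mathbf e/\eta$, where $U^0=A^0+q$. Then $w-\int z\cdot d\chi$ is predictable and of finite variation. Also $-\kappa z\in\mathbb L$, because
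$$-\kappa z=\frac\kappa\gamma(-\gamma U^0)+\frac\kappa\zeta\big(-\zeta(z-U^0)\big)\tag{B.3}$$
is a convex combination of elements of $\mathbb L$. Put $f^*=g^*(z^B,b)-k(-\kappa z)/\kappa$, and define $I$ by
$$w=w_0+\int z\cdot d\chi-\int f^*dt-I/\zeta .$$

Let $A$ be such that $-\gamma U$ and $-\zeta(z-U)$ lie in $\mathbb L$, and let $\nu=\bar\nu(A^B)$. Using (2.1) and $H(A^B)=\nu U^B/\eta-c(\nu)$, we obtain
$$e^{-\zeta w}D^A=e^{-\zeta w_0}M^A\exp\Big(I+\zeta\int\{f^*-f(A)\}dt\Big),\tag{B.4}$$
where
$$M^A=\mathcal E\Big(-\zeta(z-U)+\frac\nu\eta\mathbf e\Big),\qquad f(A)=\frac{\nu z^B}\eta-c(\nu)-\frac{k(-\gamma U)}\gamma-\frac{k(-\zeta(z-U))}\zeta .$$

We claim that $f(A)\le f^*$, with equality exactly when (4.3) holds. The function $k$ is a sum of strictly convex functions of single coordinates. In the coordinates $W,+,-$, the claim follows from (B.3) with $U$ in place of $U^0$, and equality means $U^j=\theta z^j$. In the coordinate $B$, it follows from the definition of $g^*$ and the identity
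$$\frac\gamma2(U^B)^2+\frac\zeta2(z^B-U^B)^2=\frac\kappa2(z^B)^2+\frac{\gamma+\zeta}2(U^B-\theta z^B)^2 .$$

If $D^A\in\mathcal D_f$, Lemma 3(a) gives $mD^A=m_0\mathcal E(\phi)e^{\Xi'}$ with $\phi\in\mathbb L$. Comparing the coefficients of $d\chi$ in the logarithms gives $\phi=-\zeta(z-U)+\nu\mathbf e/\eta$. So (B.4) holds for every such $A$.

By Proposition 1, there is a predictable process satisfying (4.3). For any such $A$ we have $U=\theta z+\delta\mathbf e$, with $\delta$ as in Lemma 4. By (A.4), both
$$-\gamma U=-\kappa z-\gamma\delta\mathbf e\qquad\text{and}\qquad-\zeta(z-U)=-\kappa z+\zeta\delta\mathbf e$$
lie in $\mathbb L$. Let $(\rho_n)$ reduce $\mathcal E(-\gamma U)$. The process equal to $A$ up to $\rho_n$ and to $-q$ afterwards belongs to $\Lambda^*$. Lemma 3(b) thus applies with $D^*=D^A$. It shows that $I=0$, so $(w,z)$ is a regular solution of (4.2). It also shows that $M^A$ is a martingale whenever $D^A\in\mathcal D_f$.

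**Step 4: the candidates belong to $\Lambda^*$.** In this step $(w,z)$ is *any* regular solution, and $A$ satisfies (4.3). Put $\phi=-\gamma U=-\kappa z-\gamma\delta\mathbf e$ and $M=\mathcal E(\phi)$. By (4.2) and (2.1), for every $\nu\in\mathcal A$,
$$K^\nu e^{-\kappa w}=e^{-\kappa w_0}\,\mathcal E\Big(-\kappa z+\frac\nu\eta\mathbf e\Big)\exp\Big(\kappa\int\Big\{g^*-\frac{\nu z^B}\eta\Big\}dt\Big).\tag{B.5}$$

*Under Condition B.* By (A.4), the last factor is bounded below by a positive constant. For the $\nu$ in the definition of regularity, the stochastic exponential is therefore of class (D), and so is a martingale. Also $\int_0^\tau\delta^2dt$ is bounded, by (A.4). Lemma 2 shows that $M$ is a martingale.

*Under Condition A.* Choose a reducing sequence $(\rho_n)$ for $M$ with $\int_0^{\rho_n}(\phi^B)^2dt\le n$. Let $\mathbb Q_n=M_{\rho_n}\mathbb P^0$ and $\tilde B=B-\int\phi^Bdt$. Up to $\rho_n$, the process $\tilde B$ is a $\mathbb Q_n$-Brownian motion. Combining (B.5) for $\nu=0$ with (A.1) for $\psi=\gamma\delta$ gives
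$$\log M=\kappa w_0-\kappa w-\gamma\int\delta\,d\tilde B+\int\Big(\frac{\gamma^2}2\delta^2-\kappa g^*\Big)dt .$$
By (A.5), both $\delta^2$ and the last integrand are at most $C(1+|\phi^B|)$. The inequality $x\le e^x$ gives $-\kappa''w\le\log M+e^{-\kappa''w}/M$. Hence
$$\Big(1-\frac\kappa{\kappa''}\Big)\log M_{\rho_n}\le\kappa w_0+\frac{e^{-\kappa''w_{\rho_n}}}{M_{\rho_n}}-\gamma\int_0^{\rho_n}\delta\,d\tilde B+C\int_0^{\rho_n}(1+|\phi^B|)\,dt .$$
The right side is $\mathbb Q_n$-integrable, and the stochastic integral has mean zero. Put
$$\mathcal H_n=\mathbb E[M_{\rho_n}\log M_{\rho_n}],\qquad\mathcal I_n=\mathbb E^{\mathbb Q_n}\int_0^{\rho_n}(\phi^B)^2dt\le n .$$
Regularity and Cauchy–Schwarz give $\mathcal H_n\le C(1+\sqrt{\mathcal I_n})$, with $C$ independent of $n$.

On the other hand,
$$\log\mathcal E(\phi^B\mathbf e)\le\log M+\mathcal E(\phi^B\mathbf e)/M-1 .$$
Taking $\mathbb Q_n$-expectations at $\rho_n$ gives $\mathcal I_n/2\le\mathcal H_n$. The two bounds imply $\sup_n\mathcal H_n<\infty$. So $(M_{\rho_n})$ is uniformly integrable and $\mathbb E[M_\tau]=1$.

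In both cases $A\in\Lambda^*$.

**Step 5: parts (b), (c) and (d).** Return to the solution $(w,z)$ of Step 3. If $D^A\in\mathcal D_f$, then $M^A$ is a martingale. By (B.4), $\mathbb E[FD^A_\tau]\ge e^{-\zeta w_0}$, with equality exactly when (4.3) holds.

Conversely, let $A$ satisfy (4.3). Then $A\in\Lambda^*$ by Step 4. Since $M^A$ is a supermartingale, (B.4) gives $\mathbb E[FD^A_\tau]\le e^{-\zeta w_0}$. This proves (b) and (c). Part (d) follows from Proposition 1.

**Step 6: part (a).** Let $(w',z')$ be another regular solution, and let $A'$ satisfy (4.3) for $z'$. By Step 4, $A'\in\Lambda^*$. Identity (B.4) holds for $w'$ with $I=0$, so $e^{-\zeta w'}D^{A'}$ is a supermartingale. Hence
$$e^{-\zeta w_\rho}\le\mathbb E_\rho[FD^{A'}_\tau/D^{A'}_\rho]\le e^{-\zeta w'_\rho},$$
and $w'\le w$.

Finally, assume Condition B. For any regular solution, Step 4 and Lemma 2 show that the stochastic exponential in (B.5) is a martingale for every $\nu$. By (A.4), the integral in (B.5) over $[\rho,\tau]$ is at least $-C$ for every $\nu$, and at most $C$ for $\nu=\nu_\infty\operatorname{sgn}z^B$. So $e^{-\kappa w_\rho}$ and $e^{-\kappa w'_\rho}$ both lie within constant factors of $\operatorname{ess\,inf}_\nu\mathbb E^\nu_\rho[e^{-\kappa G}]$. It follows that $w-w'$ is bounded, and so are the jump coordinates of $z-z'$, a.e.

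Let $A$ satisfy (4.3) for $z$. Then $-\zeta(z'-U)\in\mathbb L$, and (B.4) for $w'$ shows that $e^{-\zeta w'}D^A$ is a local submartingale. It is dominated by a multiple of the martingale $e^{-\zeta w}D^A$, which has the same terminal value. Hence $e^{-\zeta w'}\le e^{-\zeta w}$, and $w'=w$. ∎

### B.4 Proofs of the corollaries

*Corollary 1.* A buy is executed only when $Y_->\xi$, so $Y$ cannot jump to or below zero. Thus $X,Y,S\ge0$ on $[0,\tau_0]$. For $\tau\le\tau_0$ this gives $G\ge-\pi_0$, and Condition A holds.

For the moment statement, use the notation of B.2 with $\varepsilon$ small and $t_1\in[T-\varepsilon^2,T]$. Consider the event on which

- $S$ stays in $[S_0/2,2S_0]$ on $[0,T]$;
- $Y$ stays in $[\xi/2,Y_0+\xi+2]$ before $t_1$;
- $Y$ stays in $[\varepsilon/2,2\varepsilon]$ on $[t_1,T]$.

Its conditional probability is bounded below uniformly, using Brownian scaling for the last requirement. On this event $\tau_0=T$, and $L_T\ge C^{-1}$ by (B.2). Also $G+\pi_0\ge X_T\ge Z_0\xi^2/(2\varepsilon)$. Hence, for some $\varepsilon_0>0$,
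$$\mathbb E[(G+\pi_0)^3]\ge C^{-1}\int_0^{\varepsilon_0}\varepsilon^2\,\varepsilon^{-3}\,d\varepsilon=\infty .\qquad∎$$

*Corollary 2.* Sufficiency is Theorem 3 under Condition B. Conversely, if an equilibrium exists, the right side of (4.1) is finite at $\nu^*$. Since $\mathfrak rN_\tau+Q_\tau^{\nu^*}-G$ is bounded, $\mathbb E^{\nu^*}[e^{-\kappa G}]<\infty$. ∎
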